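# A Unique Minimum of the Bethe Free Energy for Log-Concave Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bethe approximation in continuous graphical models with log-concave factors, the non-Gaussian counterpart of pairwise normalizable Gaussian networks. The graph, the size of the factors, the dimension of the variables and the strength of the interactions are arbitrary. For potentials with bounded Hessians and strongly convex node terms, we prove that belief propagation has exactly one fixed point with finite variances. This point is the global minimum, and the only local minimum, of the Bethe free energy. The excess free energy is bounded by a sum of local residuals, with a constant that depends neither on the number of variables nor on their dimension. Hence an explicit local update converges geometrically from every starting point. We also show that the errors in the marginals and in the log partition function decay exponentially with the girth. These results hold even when standard message passing diverges.

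## 1 Introduction

The Bethe approximation replaces the computation of marginals by the minimization of a free energy, whose stationary points are the fixed points of belief propagation (Yedidia et al., 2000). On graphs with cycles this free energy is in general not convex. One would like to know for which models it has a single minimum, how to find that minimum, and whether the result is close to the true marginals.

Most general answers require weak interactions (e.g., Tatikonda and Jordan, 2002; Heskes, 2004; Mooij and Kappen, 2007). Gaussian networks are an exception. Malioutov et al. (2006) proved that message passing converges if the model is pairwise normalizable. Cseke and Heskes (2008) showed that, apart from a boundary case, the same condition decides whether the free energy is bounded from below. They asked for conditions under which minima exist and for algorithms that provably find them. Ruozzi and Tatikonda (2013) explained the condition through graph covers, and Du et al. (2018) treated vector-valued linear Gaussian models. Watanabe (2026) analyzed the fixed points of Gaussian models that are not pairwise normalizable, and gave a model whose unique local minimum is unstable under message passing for every damping.

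Pairwise normalizability essentially says that each factor can be chosen log-concave. In this form it makes sense for non-Gaussian models too, such as regression with logistic or probit likelihoods and random fields with Huber penalties. Much less is known there. Moallemi and Van Roy (2010) and Ruozzi (2015) studied the computation of the mode. Lacker and Zhang (2023) studied homogeneous fixed points on regular trees and proved uniqueness under further conditions. Hu and Ramanan (2024) analyzed a flow that decreases the corresponding free energy, with an exponential rate when the tree is a line. For the mean field approximation of a strongly log-concave density, uniqueness and convergence are known (Lacker et al., 2024; Arnese and Lacker, 2024; Lavenant and Zanella, 2024). Those proofs use convexity along optimal transport paths, which the Bethe free energy lacks even in the Gaussian case.

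We answer the three questions for smooth log-concave factors on an arbitrary factor graph. Theorem 1 gives uniqueness and a convergent algorithm, and Theorem 2 gives accuracy. The main step, Lemma 1, shows that beliefs which nearly satisfy the local optimality conditions are close to the fixed point. We prove it on the universal cover of the graph. Boundary conditions on this tree can have a growing influence, so we compare only random fields that are invariant under its covering transformations.

## 2 Background

Consider $N$ variables $x_i\in\mathbb R^d$ with density

$$p(x)=Z^{-1}e^{-U(x)},\qquad U(x)=\sum_i V_i(x_i)+\sum_a U_a(x_a).$$

Each factor $a$ is a set of nodes, and the same set may occur several times. We take the factor graph to be connected, write $n_i\ge1$ for the number of factors containing $i$, and put $\Delta=\max_i n_i$. Throughout, the potentials are $C^2$ and satisfy

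$$\kappa I\preceq\nabla^2V_i\preceq L_iI,\qquad 0\preceq\nabla^2U_a\preceq L_aI \tag{1}$$

with positive constants. We set

$$L=\max_i\Big(L_i+\sum_{a\ni i}|a|L_a\Big),\qquad K=L/\kappa\ge1 .$$

The condition number $K$ may be arbitrarily large.

For a scalar pairwise Gaussian model with information matrix $I+R$, where $R$ has zero diagonal, a decomposition satisfying (1) exists exactly when $\lambda_{max}(|R|)<1$. If this inequality holds and $u$ is the Perron vector of $|R|$, take

$$U_{ij}=\tfrac12|R_{ij}|\big(\sqrt{u_j/u_i}\,x_i+\operatorname{sign}(R_{ij})\sqrt{u_i/u_j}\,x_j\big)^2 .$$

Conversely, changing the off-diagonal signs in the Hessians of the pair terms shows that (1) implies $I-|R|\succeq\kappa I$. When $\lambda_{max}(|R|)>1$ the Bethe free energy is unbounded from below (Cseke and Heskes, 2008). Thus log-concavity of $p$ alone would not suffice for our results.

A family of densities $q=\{q_a,q_i\}$ is *consistent* if all have finite second moments and $q_i$ is a marginal of $q_a$ whenever $i\in a$. It is *admissible* if, in addition, all differential entropies $H$ are finite. With $D$ the Kullback–Leibler divergence, the Bethe free energy of an admissible family is

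$$F(q)=\sum_i\big(E_{q_i}V_i-H(q_i)\big)+\sum_a\Big(E_{q_a}U_a+D\big[q_a\,\big\|\,\textstyle\prod_{i\in a}q_i\big]\Big). \tag{2}$$

The constrained free energy $F^c(q)$ is the infimum of $F$ over admissible families with the same node beliefs as $q$.

Writing messages as $e^{-M_{ai}}$, belief propagation is the update

$$M_{ai}(x_i)\leftarrow-\log\int\exp\Big\{-U_a(x_a)-\sum_{j\in a\setminus i}\Big(V_j+\sum_{c\ni j,\,c\ne a}M_{cj}\Big)(x_j)\Big\}\,dx_{a\setminus i}+\text{const}, \tag{3}$$

with beliefs

$$q_i\propto e^{-V_i-\sum_{a\ni i}M_{ai}},\qquad q_a\propto e^{-U_a}\prod_{i\in a}q_i\,e^{M_{ai}}. \tag{4}$$

By a *fixed point* we mean a consistent family of the form (4), with arbitrary real measurable $M_{ai}$. For such a family, the marginalization constraints say that (3) leaves the messages unchanged.

Moving a linear function of $x_i$ from $U_a$ to $V_i$ changes neither $F$ nor the fixed points. After translating the mode of $p$ to the origin and dropping constants, we may therefore assume that every $V_i$ and $U_a$ vanishes at $0$ together with its gradient. Then $U_a\ge0$ and $V_i\ge\kappa|x_i|^2/2$, so

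$$F(q)\ge-\tfrac{Nd}{2}\log(2\pi/\kappa). \tag{5}$$

Next we define the local update. For a node $i$, let $z=(z_a)_{a\ni i}$ contain a separate copy $z_a$ of $x_{a\setminus i}$ for each factor. Put

$$S_i(x,z)=q_i(x)\prod_{a\ni i}q_a(z_a|x),\qquad p_i(x|z)\propto\exp\Big\{-V_i(x)-\sum_{a\ni i}U_a(x,z_a)\Big\}.$$

The *residuals* of a consistent family are

$$\delta_i(q)=E_{S_i}D\big[S_i(\cdot|z)\,\|\,p_i(\cdot|z)\big],\qquad\delta(q)=\sum_i\delta_i(q).$$

The *resampling update* $R_i$ replaces $q_i$ and the $q_a$ with $a\ni i$ by the corresponding marginals of $S_i(z)p_i(x|z)$. It has no step size and no inner loop. It is a Gibbs sampling step projected onto the local beliefs, in the spirit of the path probability method of Kikuchi (1966).

We use three known results. Below, $W$ is the quadratic Wasserstein distance.

**(A)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

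**(B)** If $\beta\propto e^{-f}$ with $\nabla^2f\succeq I/\eta$, then for every density $\alpha$

$$W^2(\alpha,\beta)\le2\eta D[\alpha\|\beta]\le\eta^2E_\alpha|\nabla\log(\alpha/\beta)|^2 .$$

These are the Talagrand and logarithmic Sobolev inequalities (e.g., Bakry et al., 2014).

**(C)** If $\pi\propto e^{-f}$ is a density of several vector variables with $\kappa I\preceq\nabla^2f\preceq LI$, and $D[\rho\|\pi]<\infty$, then (Ascolani et al., 2024)

$$D[\rho\|\pi]\le\frac L\kappa\sum_jE_\rho D\big[\rho(\cdot|x_{-j})\,\|\,\pi(\cdot|x_{-j})\big].$$

## 3 Main results

We first construct one fixed point and show that resampling lowers the free energy. We then bound the distance of any consistent family from this fixed point by its residuals.

**Property 1.** *There is an admissible fixed point $q^*$ whose messages $M_{ai}$ are convex with $L_a$-Lipschitz gradients. It satisfies $\sum_iE_{q_i^*}|x_i|^2\le Nd/\kappa$.*

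*Proof:* Let $\mathcal C$ be the set of families of such functions with $M_{ai}(0)=0$, under locally uniform convergence. The function $|M|=\max_{a,i}|\nabla M_{ai}(0)|$ is continuous on $\mathcal C$. The sets $\mathcal C_b=\{|M|\le b\}$ are convex, and they are compact by the Arzelà–Ascoli theorem.

For $\lambda\in[0,1]$, let $B_\lambda$ be the map (3) with each $U_a$ replaced by $\lambda U_a$. The new messages are convex by (A). Their Hessians equal $\lambda E\nabla_{ii}^2U_a$ minus a covariance matrix, so they are at most $L_aI$. Hence $B_\lambda$ maps $\mathcal C$ into itself, and $B_0=0$. By dominated convergence, $B_\lambda M$ is jointly continuous in $(\lambda,M)$.

Suppose that $M=B_\lambda M$, and let $q$ be the associated beliefs. Differentiating (3) gives

$$\nabla M_{ai}(x_i)=\lambda E_{q_a}[\nabla_iU_a\,|\,x_i]. \tag{6}$$

Integration by parts gives $E_{q_i}\big[x_i\cdot(\nabla V_i+\sum_a\nabla M_{ai})\big]=d$. Summing over $i$ and using (6) and (1),

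$$Nd=\sum_iE[x_i\cdot\nabla V_i]+\lambda\sum_aE[x_a\cdot\nabla U_a]\ge\kappa\sum_iE|x_i|^2 .$$

Taking expectations in (6) and using the Lipschitz bounds, we get $|M|\le b:=2L\sqrt{Nd/\kappa}$.

Choose a continuous $\tau:[0,\infty)\to[0,1]$ that equals $1$ on $[0,b]$ and $0$ beyond $b+1$. The map $M\mapsto B_{\tau(|M|)}M$ is continuous and has its image in some $\mathcal C_{b'}$. By the Schauder–Tychonoff theorem it has a fixed point. The bound above forces $\tau(|M|)=1$ there. The resulting beliefs are strongly log-concave with log densities of quadratic growth, so they are admissible. ∎

**Property 2.** *If $q$ is admissible, then so is $R_iq$, and $F(R_iq)\le F(q)-\delta_i(q)$. Moreover, $F$ is convex on the segment between $q$ and $R_iq$.*

*Proof:* Let $S'=S_i(z)p_i(x|z)$. The law of $z$ is unchanged, so the marginalization constraints still hold. The potential of $p_i(\cdot|z)$ has Hessian between $\kappa I$ and $LI$, and its minimizer grows at most linearly in $z$. Thus $S'$ and its marginals have finite second moments and finite entropies.

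For a law $S$ of $(x,z)$, put $\mathcal G(S)=E_S[V_i+\sum_{a\ni i}U_a]-H(S)$. We have

$$H(S_i)=H(q_i)+\sum_{a\ni i}\big(H(q_a)-H(q_i)\big). \tag{7}$$

Therefore $F(q)$ equals $\mathcal G(S_i)$ plus terms that $R_i$ does not change. The chain rule gives $\mathcal G(S_i)-\mathcal G(S')=\delta_i(q)$.

The law $S_i$ built from $R_iq$ has the same $(x,z_a)$ marginals as $S'$, and it makes the $z_a$ independent given $x$. It therefore has the same energy as $S'$ and at least the same entropy. This proves the inequality. Convexity follows from (7), since entropy and conditional entropy are concave. ∎

Let $T$ be the universal cover of the factor graph, that is, its infinite computation tree. Nodes and factors of $T$ inherit potentials and beliefs from the graph. A consistent family $q$ defines a Markov field $\mu_q$ on $T$: draw one node from its belief and proceed outwards with the conditionals of the $q_a$. On a finite subtree made of whole factors, its density is

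$$\prod_v q_v\prod_a\frac{q_a}{\prod_{v\in a}q_v}.$$

The conditional law of a lift of $i$ given all other nodes is $S_i(\cdot|z)$.

For a finite set $A$ of nodes of $T$, let $U_A$ be the sum of the potentials that involve $A$, and let $p_A(x_A|x_{A^c})\propto e^{-U_A}$. If $q$ is a fixed point, the messages in (4) cancel at every node whose factors all lie in the subtree. So the conditional laws of $\mu_q$ are the $p_A$, and in particular $\delta(q)=0$. We write $\mu^*=\mu_{q^*}$.

Random fields on $T$ are called *invariant* if their joint law is preserved by the covering transformations. These act transitively on the lifts of each node and of each factor, and $\mu_q$ is invariant. For invariant fields with finite second moments, put

$$\langle X,X'\rangle=\sum_{i=1}^NE[X_{v(i)}\cdot X'_{v(i)}],\qquad\|X\|^2=\langle X,X\rangle,$$

where $v(i)$ is any lift of $i$. Let $\overline W(\mu,\nu)$ be the infimum of $\|X-X'\|$ over invariant couplings of $\mu$ and $\nu$. This is a quadratic version of Ornstein's distance. The field $\nabla U(X)$ is well defined, since each of its components is a finite sum.

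**Property 3.** *Let $X,X'$ be invariant and $g=\nabla U(X)-\nabla U(X')$. Then*

$$\langle X-X',g\rangle\ge\kappa\|X-X'\|^2,\qquad\|g\|^2\le L\langle X-X',g\rangle .$$

*In particular, $\|g\|\le L\|X-X'\|$.*

*Proof:* Let $g^i$ and $g^a$ be the differences of $\nabla V_i$ and $\nabla U_a$ between the two fields. By invariance, the term of $\langle X-X',g\rangle$ belonging to a pair $i\in a$ can be evaluated at any lift of $a$. Grouping terms by factors,

$$\langle X-X',g\rangle=\sum_iE[(X_i-X_i')\cdot g^i]+\sum_aE[(X_a-X_a')\cdot g^a],$$

with one lift for each $i$ and each $a$. The first inequality now follows from (1). By co-coercivity of the gradient of a smooth convex function, the same sum is at least

$$\sum_iE|g^i|^2/L_i+\sum_aE|g^a|^2/L_a .$$

Regrouping by nodes and applying the Cauchy–Schwarz inequality bounds this from below by $\|g\|^2/L$. ∎

Convexity was combined with invariant couplings by Funaki and Spohn (1997) to prove uniqueness of gradient Gibbs measures on lattices. We need a quantitative statement for fields that are only approximately Gibbs. To obtain it, we add Gaussian noise and resample, as in the proximal sampler of Lee et al. (2021). Given the noisy field the interactions are weak, so a comparison in the style of Dobrushin (1970) and Marton (2004) applies.

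**Lemma 1.** *Every consistent family satisfies*

$$\overline W^2(\mu_q,\mu^*)\le\frac{144L}{\kappa^2}\,\delta(q).$$

*Proof:* Assume $\delta(q)<\infty$. Put $\eta=1/(8L)$, $s_i^2=2\eta\delta_i(q)$ and $s^2=\sum_is_i^2$. Let $(X^0,X'^0)$ be an invariant coupling of $\mu_q$ and $\mu^*$, and let $w=\|X^0-X'^0\|$. We construct a second coupling and compare the costs.

*Step 1: adding noise.* With independent standard Gaussian vectors $\zeta_v$, set

$$Y=X^0+\sqrt\eta\,\zeta,\qquad Y'=X'^0+\sqrt\eta\,\zeta,\qquad c=Y-Y' .$$

Then $\|c\|=w$. Given $(Y,Y')$, draw $X$ from the law of $X^0$ given $Y$, and independently draw $X'$ from the law of $X'^0$ given $Y'$. The four fields are jointly invariant, and $X\sim\mu_q$, $X'\sim\mu^*$. Define

$$\xi=X-Y,\qquad\xi'=X'-Y',\qquad e=\xi-\xi',\qquad\text{so that}\quad X-X'=c+e .$$

For a lift $v$ of $i$, consider the three densities

$$\begin{aligned}
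\alpha_v(t)&\propto S_i(Y_v+t\,|\,X_{-v})\exp(-|t|^2/2\eta),\\
\beta_v(t)&\propto p_i(Y_v+t\,|\,X_{-v})\exp(-|t|^2/2\eta),\\
\beta'_v(t)&\propto p_i(Y'_v+t\,|\,X'_{-v})\exp(-|t|^2/2\eta).
\end{aligned}$$

Since $X$ is independent of $Y'$ given $Y$, the law of $\xi_v$ given $(X_{-v},Y,Y')$ is $\alpha_v$. Likewise, the law of $\xi'_v$ given $(X'_{-v},Y,Y')$ is $\beta'_v$.

The densities $\alpha_v$ and $\beta_v$ are posteriors for the same Gaussian observation, under the priors $S_i$ and $p_i$. The chain rule therefore gives $E\,D[\alpha_v\|\beta_v]\le\delta_i(q)$. By (B),

$$E\,W^2(\alpha_v,\beta_v)\le s_i^2. \tag{8}$$

*Step 2: making $e$ small.* Fix $i$. At all lifts $v$ of $i$, independently redraw $(\xi_v,\xi'_v)$ from an optimal coupling of $\alpha_v$ and $\beta_v'$, chosen by the same measurable rule. No two lifts of $i$ share a factor, so the Markov property shows that this preserves the laws of $(X,Y,Y')$ and $(X',Y,Y')$. It also preserves joint invariance. In particular, (8) remains valid, and the law of

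$$h=\nabla U(X'+c)-\nabla U(X')$$

does not change.

Let $h_i$ and $\epsilon_i$ be the $L^2$ norms of $h$ and $e$ at a lift of $i$. Put $A_{ij}=\sum_{a\supseteq\{i,j\}}L_a$ for $j\ne i$, and $A_{ii}=0$. By (B),

$$W^2(\beta'_v,\beta_v)\le\eta^2\int\big|\nabla_vU(Y_v+t,X_{-v})-\nabla_vU(Y'_v+t,X'_{-v})\big|^2\beta'_v(t)\,dt .$$

Take $t$ to be the new value of $\xi'_v$. The configuration $(Y_v+t,X_{-v})$ then agrees with $X'+c$ at $v$, and differs from it by $e_u$ at each neighbor $u$. Together with (8) and the triangle inequality, this gives

$$\epsilon_i^{\rm new}\le s_i+\eta h_i+\eta\sum_jA_{ij}\epsilon_j .$$

The matrix $A$ is symmetric and non-negative with row sums at most $L$, so its spectral norm is at most $L$. Now cycle repeatedly through $i=1,\dots,N$. Since $\eta L<1$, the $\epsilon_i$ stay bounded, and their upper limits satisfy $\bar\epsilon_i\le s_i+\eta h_i+\eta(A\bar\epsilon)_i$. Hence, for any $s'>s$, finitely many cycles produce fields with

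$$(1-\eta L)\|e\|\le s'+\eta\|h\| .$$

We fix these fields and put $g=\nabla U(X)-\nabla U(X')$ and $\gamma=\eta\|g\|$. Property 3 gives $\|h\|\le\|g\|+L\|e\|$. Therefore

$$\|e\|\le\tfrac43(s'+\gamma). \tag{9}$$

*Step 3: comparing costs.* The function $\varphi(t)=t+\eta\nabla_vU(Y_v+t,X_{-v})$ has mean zero under $\beta_v$, by integration by parts. It is $\frac98$-Lipschitz, so its mean under $\alpha_v$ has norm at most $\frac98W(\alpha_v,\beta_v)$. The analogous primed function has mean zero under $\beta'_v$. Since $c$ is a function of $(Y,Y')$, we obtain from (8)

$$\langle c,\xi+\eta\nabla U(X)\rangle\le\tfrac98ws,\qquad\langle c,\xi'+\eta\nabla U(X')\rangle=0 .$$

Subtracting gives $\langle c,e\rangle\le-\eta\langle c,g\rangle+\frac98ws$. Put $P=\eta\langle X-X',g\rangle$. Expanding $\|c+e\|^2$ and using $c=X-X'-e$, we get

$$\|X-X'\|^2\le w^2-2P+\tfrac94ws+2\gamma\|e\|+\|e\|^2 .$$

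By (9), the last two terms sum to at most

$$\tfrac19\big(40\gamma^2+56\gamma s'+16s'^2\big)\le8\gamma^2+5s'^2 .$$

Property 3 gives $8\gamma^2\le P$ and $P\ge\eta\kappa\|X-X'\|^2$. Thus

$$(1+\eta\kappa)\|X-X'\|^2\le w^2+\tfrac94ws+5s'^2 .$$

Write $\overline W=\overline W(\mu_q,\mu^*)$. The pair $(X,X')$ is an invariant coupling, so $\|X-X'\|\ge\overline W$. Letting $w\downarrow\overline W$ and $s'\downarrow s$,

$$\eta\kappa\overline W^2\le\tfrac94s\overline W+5s^2 .$$

As $\eta\kappa\le\frac18$, this implies $\overline W\le3s/(\eta\kappa)$, which is the claim. ∎

The next lemma converts this transport bound into a bound on divergences.

**Lemma 2.** *Let $(X,X^*)$ be a coupling of $\mu_q$ and $\mu^*$, and let $A$ be a finite set of nodes of $T$. Then*

$$D[\operatorname{law}X_A\,\|\operatorname{law}X_A^*]\le2E\,D\big[\mu_q(\cdot|X_{A^c})\,\|\,p_A(\cdot|X_{A^c})\big]+\sum_{a:\,a\cap A\ne\emptyset}L_a\sum_{u\in a\setminus A}E|X_u-X_u^*|^2 .$$

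*Proof:* Let $z,z'$ be configurations outside $A$, and put $z''=2z-z'$. By (1),

$$U_A(x,z')+U_A(x,z'')-2U_A(x,z)\le\Lambda:=\sum_{a:\,a\cap A\ne\emptyset}L_a\sum_{u\in a\setminus A}|z_u-z_u'|^2 .$$

By (A), the function $-\log\int e^{-U_A(x,z)}dx$ is convex in $z$. It follows that

$$2\log p_A(x|z)-\log p_A(x|z')-\log p_A(x|z'')\le\Lambda .$$

Integrating against a density $\rho$ and using $D[\rho\|p_A(\cdot|z'')]\ge0$, we get

$$D[\rho\,\|\,p_A(\cdot|z')]\le2D[\rho\,\|\,p_A(\cdot|z)]+\Lambda .$$

Take $z=X_{A^c}$, $z'=X^*_{A^c}$ and $\rho=\mu_q(\cdot|z)$. The averages of $\rho$ and $p_A(\cdot|z')$ are the laws of $X_A$ and $X_A^*$. Joint convexity of $D$ completes the proof. ∎

Write $F^*=F(q^*)$. We can now state the main result.

**Theorem 1.** *Under (1), the following statements hold on every factor graph.*

(1) *The family $q^*$ is the only fixed point of belief propagation. It is the global minimum of $F$, and the only local minimum with respect to total variation.*

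(2) *Every admissible $q$ satisfies*
$$F(q)-F^*\le\sum_aD[q_a\|q_a^*]\le146\,\Delta K^2\,\delta(q).$$

(3) *Let $q^0$ be admissible, and let $q^t$ result from $t$ resampling updates at independent, uniformly chosen nodes. Then*
$$E\,F(q^t)-F^*\le\Big(1-\frac1{146\,\Delta K^2N}\Big)^t\big(F(q^0)-F^*\big).$$

(4) *For every admissible $q$, the constrained free energy satisfies*
$$F^c(q)-F^*\le146K^2\sum_i\Big(F^c(q)-\inf_{q_i}F^c\Big),$$
*where each infimum keeps the other node beliefs fixed.*

*Proof:* Put $D_i=D[q_i\|q_i^*]$ and $D_a=D[q_a\|q_a^*]$. By (4),

$$G_a:=-\log\frac{q_a^*}{\prod_{i\in a}q_i^*}=U_a-\sum_{i\in a}M_{ai}+\text{const}.$$

Substitute this and the formula for $q_i^*$ into (2). The messages cancel by consistency, and evaluating at $q^*$ fixes the constant. We obtain

$$F(q)-F^*=\sum_iD_i+\sum_a\Big(D\big[q_a\big\|\textstyle\prod_{i\in a}q_i\big]+E_{q_a}G_a\Big)=\displaystyle\sum_aD_a-\sum_i(n_i-1)D_i. \tag{10}$$

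*Statement (2):* The first inequality follows from (10). For the second, take an invariant coupling $(X,X^*)$ of $\mu_q$ and $\mu^*$, and let $w_j^2=E|X_{v(j)}-X^*_{v(j)}|^2$. Put

$$\Lambda_i=\sum_{a\ni i}L_a\sum_{j\in a\setminus i}w_j^2,\qquad\text{so that}\quad\sum_i\Lambda_i=\sum_a(|a|-1)L_a\sum_{j\in a}w_j^2\le L\|X-X^*\|^2 .$$

Apply Lemma 2 to a single node, and then to the nodes of a single factor. In the second case, (C) bounds the conditional divergence by the residuals. This gives

$$D_i\le2\delta_i+\Lambda_i,\qquad D_a\le\sum_{i\in a}(2K\delta_i+\Lambda_i). \tag{11}$$

We sum, take the infimum over couplings and use Lemma 1:

$$\sum_iD_i\le146K^2\delta(q),\qquad\sum_aD_a\le146\Delta K^2\delta(q). \tag{12}$$

*Statement (1):* Any fixed point has $\delta(q)=0$. By Lemma 1 its beliefs are those of $q^*$.

By (5), $\inf F$ is finite. Along a minimizing sequence, $\delta(q)\to0$ by Property 2, so all $D_i$ and $D_a$ tend to zero by (12). Then (10) shows that $\inf F=F^*$.

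If $q\ne q^*$, then some $\delta_i(q)$ is positive. By Property 2, $F$ is smaller than $F(q)$ at every other point of the segment from $q$ to $R_iq$. Hence $q$ is not a local minimum.

*Statement (3):* By Property 2, one update lowers $F$ by at least $\delta(q)/N$ in expectation. Apply statement (2) and iterate.

*Statement (4):* Keep the coupling used for statement (2). For each factor, draw $x_a^*\sim q_a^*$. Then, independently for each $i\in a$, draw $x_i$ from the law of $X_{v(i)}$ given $X^*_{v(i)}=x_i^*$. The law $\tilde q_a$ of $x_a$ has marginals $q_i$. By data processing,

$$D\big[\tilde q_a\big\|\textstyle\prod_iq_i\big]\le D\big[q_a^*\big\|\prod_iq_i^*\big]=-E\,G_a(x_a^*).$$

In particular, the new family is admissible. Since the messages are convex,

$$E\,G_a(x_a)\le E\,G_a(x_a^*)+\sum_{i\in a}E\big[\nabla_iG_a(x_a^*)\cdot(x_i-x_i^*)\big]+\frac{L_a}2\sum_{i\in a}w_i^2 .$$

The middle sum vanishes, because $E[x_i-x_i^*\,|\,x_a^*]$ depends only on $x_i^*$, while $E[\nabla_iG_a\,|\,x_i^*]=0$ by (6). Applying (10) to the new family and using (11),

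$$F^c(q)-F^*\le2\delta(q)+\sum_a\big(|a|-\tfrac12\big)L_a\sum_{j\in a}w_j^2\le2\delta(q)+L\|X-X^*\|^2 .$$

Lemma 1 now gives $F^c(q)-F^*\le146K^2\delta(q)$.

Finally, choose the factor beliefs of $q$ so that $F(q)\le F^c(q)+\varepsilon$. Property 2 gives $\delta_i(q)\le F^c(q)-\inf_{q_i}F^c+\varepsilon$. Let $\varepsilon\to0$. ∎

Statement (2) is a certificate: local computations bound the distance of any admissible beliefs from the optimum, however those beliefs were obtained. Since $\delta(q)\le N(F(q)-F^*)$, the beliefs in statement (3) also converge geometrically in expected divergence.

If we start from independent Gaussians with covariance $I/L$ at the mode, the initial gap is at most $\frac{Nd}2\log K$ by (5). An expected gap of $\varepsilon\le\frac12$ is then reached after $O(\Delta K^2\log(NdK/\varepsilon))$ updates per node.

Statement (4) concerns the minimization of $F^c$ over one node at a time, as in the belief optimization of Welling and Teh (2001). With a uniformly chosen node, each exact step multiplies the expected gap by at most $1-1/(146K^2N)$.

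The same bound holds for the fractional free energies of Wiegerinck and Heskes (2003), in which the last divergence in (2) is weighted by $1/\alpha_a$, whenever each $1/\alpha_a$ is a positive integer. To see this, replace factor $a$ by $1/\alpha_a$ copies with potential $\alpha_aU_a$. This leaves $K$ unchanged and turns $F^c$ into the constrained fractional free energy.

Uniqueness also extends to non-smooth terms such as Laplace priors, total variation penalties and hinge losses.

**Corollary.** *If convex Lipschitz functions are added to the potentials in (1), there is at most one fixed point.*

*Proof:* Mollify the added functions at scale $\varepsilon$. This changes them uniformly by $O(\varepsilon)$ and gives a model satisfying (1) with the same $\kappa$ and with $L=O(1/\varepsilon)$. The log ratio of the old and new conditionals $p_i$ is uniformly $O(\varepsilon)$, so their divergence is $O(\varepsilon^2)$. Any fixed point of the original model thus has residual $O(\varepsilon^2)$ in the mollified one. By Lemma 1, its beliefs lie within Wasserstein distance $O(\sqrt\varepsilon)$ of those of the mollified fixed point. Letting $\varepsilon\to0$ shows that any two fixed points coincide. ∎

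**Example.** Let $d=1$, let every node lie in four factors, and let every factor contain three nodes. Take

$$V_i=x_i^2/2,\qquad U_a=\Big(\sum_{i\in a}x_i\Big)^2 .$$

Suppose all messages equal $x^2/2+\theta x$. Each of the two densities entering (3) then has mean $-3\theta/4$ and variance $1/4$. The new message is $x^2/2-\frac32\theta x$. Parallel message passing therefore diverges from every $\theta\ne0$, and a bounded boundary field on $T$ has an effect that grows like $(3/2)^{\rm depth}$. Nevertheless, Theorem 1 applies with $K=73$. ∎

## 4 Accuracy of the approximation

The example shows that accuracy cannot be deduced from a decaying influence of boundary conditions. We use Property 3 instead.

Measure the distance between two nodes of $T$ by the number of factors on the path between them. Call $i$ *$r$-tree-like* if the nodes within distance $r$ of a lift of $i$ project to distinct nodes of the graph. Let $N_r$ be the number of nodes that are not $r$-tree-like. If the bipartite factor graph has girth greater than $4r$, then $N_r=0$.

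**Theorem 2.** *Under (1), for every integer $r\ge1$, the true marginals $p(x_i)$ and the partition function satisfy*

$$\frac1N\sum_{i\ r\text{-tree-like}}W^2\big(p(x_i),q_i^*\big)\le\frac{36d}{\kappa}\,e^{-r/(4K)},$$

$$\frac1N\big|\log Z+F^*\big|\le15Kd\,e^{-r/(8K)}+d\,e^{r/2}\frac{N_r}N .$$

*Proof:* Both on the graph and on $T$, consider the Langevin equation

$$X(t)=X(0)-\int_0^t\nabla U(X(s))\,ds+\sqrt2\,B(t),$$

with independent Brownian motions at the nodes. On the graph we use the norm $\|X\|^2=E|X|^2$, for which Property 3 holds with the same proof.

The drift is also $L$-Lipschitz in the norm $\sup_v(E|X_v|^2)^{1/2}$. Hence Picard iteration converges on $T$, and invariant initial fields give invariant solutions.

The law $p$ is stationary on the graph, and $\mu^*$ is stationary on $T$. To verify the latter, freeze all nodes outside a finite set $A$. The resulting dynamics preserves $p_A$, and hence $\mu^*$. At any fixed node, any fixed Picard iterate agrees with the unfrozen one once $A$ is large enough. The Picard error is uniform in $A$, so the frozen solutions converge to the unfrozen one in $L^2$ at each node.

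In either setting, let $X$ be the stationary solution. Put $\sigma=\sqrt{Nd/\kappa}$. Then $\|X(t)\|\le\sigma$, by Property 1 on $T$ and by the same integration by parts on the graph. Let $Y$ be the solution started at $0$ with the same noise. Property 3 gives

$$\|X(t)-Y(t)\|\le e^{-\kappa t}\sigma,\qquad\text{and hence}\quad\|Y(t)\|\le2\sigma .$$

Let $Y^{(k)}$ be the Picard iterates for $Y$, with $Y^{(0)}=0$. Induction gives $\|Y(t)-Y^{(k)}(t)\|\le2\sigma(Lt)^k/k!$. Take $t=r/(8L)$ and write $\hat Y=Y^{(r)}(t)$. Since $(r/8)^r/r!\le(e/8)^r\le e^{-r}$,

$$\|X(t)-\hat Y\|\le3\sigma\rho,\qquad\rho=e^{-r/(8K)}. \tag{13}$$

The value $\hat Y_v$ depends only on the Brownian motions within distance $r-1$ of $v$. The iterates on the graph are those on $T$ driven by the lifted noise. Consequently, if a factor $a$ contains an $r$-tree-like node, then $\hat Y_a$ has the same law on the graph and on $T$. Applying (13) in both settings and using the triangle inequality proves the first bound.

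For the second bound, let $u(X)=\sum_aE\,U_a(X_a)$, with one lift of each factor on $T$. The gradient of the interaction terms has norm at most $L\|X\|$, as in Property 3. Taylor's formula and (13) give, in both settings,

$$|u(X(t))-u(\hat Y)|\le3L\sigma^2\rho+\tfrac92L\sigma^2\rho^2\le\tfrac{15}2KNd\,\rho .$$

Only factors with no $r$-tree-like node can contribute differently to the two values of $u(\hat Y)$. Gronwall's inequality gives $E|\hat Y_v|^2\le2dt\,e^{2Lt}$ at every node. Since $0\le U_a\le L_a|x_a|^2/2$, the total contribution of these factors lies, in either setting, between $0$ and

$$N_r\,d\,Lt\,e^{2Lt}\le N_r\,d\,e^{r/2}.$$

Therefore

$$\Big|\sum_a\big(E_pU_a-E_{q_a^*}U_a\big)\Big|\le15KNd\,\rho+N_r\,d\,e^{r/2}. \tag{14}$$

We finish with the usual interpolation in the interaction strength (e.g., Dembo et al., 2013). Replace each $U_a$ by $\lambda U_a$, with $\lambda\in[0,1]$. Assumption (1) holds with the same constants. The argument above gives (14) for the original functions $U_a$, with expectations taken in the interpolated model.

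By Theorem 1, $F^*(\lambda)$ is a minimum of affine functions of $\lambda$. It is thus concave, with the bounded supergradient $\sum_aE_{q_a^*(\lambda)}U_a$. The derivative of $-\log Z(\lambda)$ is $\sum_aE_{p(\lambda)}U_a$. The two functions agree at $\lambda=0$, where the variables are independent. Integrating (14) over $\lambda$ completes the proof. ∎

Consider a sequence of models with bounded $K$ and $d$ in which $N_r/N\to0$ for every $r$. This holds in probability for random regular factor graphs. Letting first $N$ and then $r$ tend to infinity gives $\log Z=-F^*+o(N)$. The Bethe approximation is therefore asymptotically exact at every fixed interaction strength, including in the example above.

## 5 Conclusions and future research

For Gaussian networks, pairwise normalizability keeps the Bethe free energy bounded. We have shown that its non-Gaussian form (1) gives much more on arbitrary factor graphs. There is a single fixed point, it is the global minimum, local updates reach it at a geometric rate, and it is accurate when short cycles are rare. Within this class, a divergence of message passing is due to the iteration alone and does not indicate a second minimum.

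Several questions remain open. Our convergence rates count exact operations on local densities. These are finite matrix computations for Gaussian models with Gaussian initial beliefs, but in general they require a discretization, which we have not analyzed. We do not treat hard constraints, or fractional parameters whose inverses are not integers. We also do not know whether the factor $K^2$ can be reduced to nearly $K$.
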